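\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb}

\newdefinition{Def}{Definition}
\newdefinition{Asu}{Assumption}
\newdefinition{Rem}{Remark}
\newtheorem{Thm}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Lem}{Lemma}
\newproof{Proof}{Proof}

\newcommand{\dd}{\mathrm d}
\newcommand{\oo}{\mathrm o}
\newcommand{\jj}{\mathrm j}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bu}{\mathbf u}
\newcommand{\be}{\mathbf e}
\newcommand{\LL}{\mathcal L}
\newcommand{\CC}{\mathbb C}

\begin{document}
\begin{frontmatter}

\title{Minimal Order and Rigidity in Moment-Matching-Based Model Reduction of Generic Polynomial Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The minimal order of a model that matches the moment of a generic polynomial nonlinear system with high precision is determined. The system has order $n^\oo$, $m$ inputs and a stable linearization. Its coefficients are generic within a sparsity pattern that is suitably connected, contains the linear diagonal, and contains a higher power of one state in the equation of that state. The signal generator is polynomial, of order $\sigma>m$, and its linearization is observable, with simple imaginary eigenvalues and $m$ independent outputs. For every sufficiently large degree of precision, the minimal order of a smooth matching model is shown to be $\min\{n^\oo,\sigma-m\}$. This follows from a stronger result: no model with fewer than $n^\oo$ states matches the moment to all degrees if its equations are finite superpositions of polynomials and of smooth functions of fewer than $\sigma$ variables. In particular, polynomial models and finite neural networks with smooth activations allow no exact reduction. Moreover, under an excitation condition that is automatic for a single input, every smooth model of order below $\sigma-m$ that matches the moment to all degrees has the same Volterra series as the system. The proofs rest on the algebraic independence of the derivatives of the center manifold across the flow of the generator.
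\end{abstract}

\begin{keyword}
Model Reduction, Moment Matching, Polynomial Nonlinear Systems, Minimal Order, Center Manifold, Differential Algebra
\end{keyword}
\end{frontmatter}

\section{Introduction}

Model reduction by moment matching replaces a large system with a small one that has the same steady-state response to the inputs produced by a signal generator. The basic question about this technique is how small the model can be. For linear systems this is the minimal rational interpolation problem, which is well understood \cite{ABKW,GVV}. For example, in the single-input, single-output case, a generator of order $\sigma$ imposes $\sigma$ conditions, and generic data are matched with about $\sigma/2$ states. In this paper we study the same question for polynomial nonlinear systems.

The nonlinear theory began with \cite{Astolfi}, where the moment is defined through a center manifold and is matched by input-affine models of order $\sigma$. Two-sided and data-driven versions followed, see \cite{IA,SA}. Recent work has addressed the numerical computation of the center manifold \cite{Doebeli}, quadratic models for linear systems driven by nonlinear generators \cite{PG}, and the meaning of the moment when the invariant manifold is not unique \cite{Park}. The models constructed in \cite{Doebeli,Park} again have order $\sigma$.

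The closest earlier work is that of Huang and Astolfi \cite{HA}, who considered polynomial systems with $m$ inputs and $p$ outputs and matched the power series of the moment up to a degree $\kappa$. Their Method I uses $\sigma-m$ states for every $\kappa$. Their Method II can use fewer states when $p<m$, under conditions that depend on $\kappa$. These orders are sufficient for particular constructions. Whether a different construction could do better was left open, and we know of no published lower bound for a given polynomial system beyond the one implied by its linearization. A count of parameters does not settle the matter: the original system has finitely many coefficients, whereas a smooth model with a single state already has infinitely many.

We consider polynomial generators whose linearization is observable and has simple imaginary eigenvalues, and stable systems of order $n^\oo$ with generic coefficients in a prescribed sparsity pattern. The pattern must contain the linear diagonal and be suitably connected, but one nonlinear term of the form $(x_1^\oo)^q$ in the first state equation is enough (Assumptions \ref{asu:gen} and \ref{asu:family}). In this setting the contributions are as follows.

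\begin{enumerate}
\item If the $m<\sigma$ outputs of the linearized generator are independent, then for all sufficiently large $\kappa$ the minimal order of a smooth model is $\min\{n^\oo,\sigma-m\}$. Thus Method I is optimal whenever it reduces the order, and the number of outputs plays no role. For input-affine systems and models the minimal order is $\min\{n^\oo,\sigma\}$, so the models of \cite{Astolfi} are optimal in the same sense (Corollary \ref{cor:order}).

\item A model of order less than $n^\oo$ cannot match the moment to all degrees if its equations are finite superpositions of polynomials and of smooth functions of fewer than $\sigma$ variables (Theorem \ref{thm:order}). Hence a polynomial model, or a neural network with smooth activations, cannot save even one state in exact matching. For functions of at most $\sigma-2$ variables and models of bounded size, the matching error is bounded away from zero (Theorem \ref{thm:gap}).

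\item Under a rank condition on the generator, which is automatic for $m=1$, a smooth model of order less than $\sigma-m$ that matches the moment to all degrees has the Volterra series of the original system (Theorem \ref{thm:rigid}). Below the order of Method I, exact moment matching is then the same as exact realization.
\end{enumerate}

The proof has two parts. We first show that the center manifold satisfies no algebraic differential equation other than the consequences of its defining PDE (Theorem \ref{thm:free}). This part uses a lemma of Shamsuddin \cite{Sham}. For Riccati equations, related independence questions are the subject of parameterized differential Galois theory \cite{CS}, which is not needed here. We then show that functions of fewer than $\sigma$ variables cannot make up for a missing state. The idea of excluding superpositions by differential transcendence goes back to Hilbert and Ostrowski \cite{Ostrowski}. Our use of differentials follows Ax \cite{Ax}, and imposing the chain rule only for selected functions follows Wilkie \cite{Wilkie}. The dimension count in Section \ref{sec:rigid} is in the spirit of \cite{CMP,WRMD}.

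The paper proceeds as follows. Section \ref{sec:prelim} fixes the setting. Section \ref{sec:free} proves the independence property of the center manifold. Section \ref{sec:order} determines the minimal order, and Section \ref{sec:rigid} proves rigidity. Examples are given in Section \ref{sec:ex} and conclusions in Section \ref{sec:concl}.

\textbf{Notation:} $\CC[v]$, $\CC(v)$ and $\CC[[v]]$ denote the polynomials, rational functions and formal power series in $v=(v_1,\dots,v_\sigma)$, and $\mathbb F$ is the field of fractions of $\CC[[v]]$. We write $\partial_i=\partial/\partial v_i$ and use multi-indices $\alpha\in\mathbb N^\sigma$, where $0\in\mathbb N$. The $i$-th unit vector is $\be_i$ and the imaginary unit is $\jj$. Operators act on vectors entrywise, and the span of a vector of differentials is the span of its entries.

\section{Preliminary}\label{sec:prelim}

The original system, the model and the signal generator are
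\begin{align}
\dot x^\oo&=f^\oo(x^\oo,u), & y^\oo&=h^\oo(x^\oo,u), & x^\oo&\in\mathbb R^{n^\oo},\label{eq:plant}\\
\dot x&=f(x,u), & y&=h(x,u), & x&\in\mathbb R^{n},\label{eq:model}\\
\dot v&=s(v), & u&=\bu(v), & v&\in\mathbb R^{\sigma},\label{eq:gen}
\end{align}
with $u\in\mathbb R^m$ and $y^\oo,y\in\mathbb R^p$. All mappings vanish at the origin. The mappings $f^\oo,h^\oo,s,\bu$ are polynomial, while $f,h$ are $C^\infty$ near the origin. As in \cite{HA}, the linear parts are denoted by $(A^\oo,B^\oo,C^\oo,D^\oo)$, $(A,B,C,D)$ and $(S_1,\mathbf U_1)$. The system (\ref{eq:plant}) is called \emph{stable} if $A^\oo$ is Hurwitz, and likewise for (\ref{eq:model}).

\begin{Asu}[Signal Generator]\label{asu:gen}
$\sigma\ge2$, the eigenvalues of $S_1$ are simple and lie on the imaginary axis, and $(\mathbf U_1,S_1)$ is observable.
\end{Asu}

Assumption \ref{asu:gen} is in force throughout. The frequencies may be commensurate, and the generator may be nonlinear. In the proofs we make a complex linear change of the variable $v$, so that
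\begin{equation}\label{eq:diag}
S_1={\rm diag}(\lambda_1,\dots,\lambda_\sigma),\qquad \lambda_1=\jj\omega,\quad\lambda_\sigma=-\jj\omega,\quad\omega=\max_i|\lambda_i|>0 .
\end{equation}
Let $\LL=\sum_i s_i(v)\partial_i$ be the derivative along the generator, and let $\LL_1=\sum_i\lambda_iv_i\partial_i$.

\subsection{Moment Matching with Precision of Degree $\kappa$}

If (\ref{eq:plant}) is stable, the equation
\begin{equation}\label{eq:cm}
\LL\bx^\oo=f^\oo(\bx^\oo,\bu)
\end{equation}
has a unique formal power-series solution $\bx^\oo(v)$ without constant term. It is computed degree by degree from Sylvester equations, and it is the Taylor series of the center manifold \cite{Huang,HA}. Its coefficients are rational functions of those of $f^\oo,s,\bu$. Their denominators are products of the numbers
\begin{equation}\label{eq:den}
\det\big((\alpha_1\lambda_1+\dots+\alpha_\sigma\lambda_\sigma)I-A^\oo\big),
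\end{equation}
and the same construction applies to complex data whenever these numbers are nonzero. The moment is the series $\by^\oo=h^\oo(\bx^\oo,\bu)$, and $\mathbf Y^\oo_l$ is its matrix of coefficients of degree $l$. Convergence is not assumed.

\begin{Def}[Matching]\label{def:match}
The model (\ref{eq:model}) matches the moment with precision of degree $\kappa$ if there is a formal series $\bx(v)$ without constant term such that
\begin{equation}\label{eq:match}
\LL\bx=f(\bx,\bu),\qquad h(\bx,\bu)=\by^\oo
\end{equation}
hold up to terms of degree greater than $\kappa$. For $\kappa=\infty$ both are identities of formal series.
\end{Def}

For stable models this is the notion of \cite{HA}. Stability of the model is not required in Definition \ref{def:match}, which makes the lower bounds stronger.

\subsection{Structured Families of Systems}

A \emph{family} is specified by prescribing, for each entry of $f^\oo$ and $h^\oo$, a finite set of nonconstant monomials in $(x^\oo,u)$. The real coefficients of these monomials form the parameter vector $\theta$. The \emph{graph} of the family has the inputs, states and outputs as nodes. There is an edge from an input or a state to $x^\oo_i$ (to $y^\oo_i$) if that variable is itself one of the monomials of $f^\oo_i$ (of $h^\oo_i$).

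\begin{Asu}[Structure]\label{asu:family}
The family has the following properties.
\begin{enumerate}
\item For each $i$, $x^\oo_i$ is a monomial of $f^\oo_i$.
\item For some $q\ge2$, $(x^\oo_1)^q$ is a monomial of $f^\oo_1$.
\item The graph has a path from every input to $x^\oo_1$, from $x_1^\oo$ to every other state, and from every state to some output.
\end{enumerate}
\end{Asu}

The family of all polynomial systems of degree at most $q$, with $q\ge2$, satisfies Assumption \ref{asu:family}. So does a strongly connected linear network with self-loops, fed by every input and seen by some output, to which one nonlinear element is added as in item 2.

Let $\mathbb K\subset\CC$ be the algebraic closure of the field generated by the coefficients of $s$ and $\bu$. It is countable, and the change of variable in (\ref{eq:diag}) is taken over $\mathbb K$. A parameter vector is called \emph{generic} if its entries are algebraically independent over $\mathbb K$. Lebesgue-almost every $\theta$ is generic.

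\subsection{Arity and Size of a Model}

\begin{Def}[Arity and Size]\label{def:arity}
The model (\ref{eq:model}) has \emph{arity} at most $\rho$ and \emph{size} at most $K$ if there is a list of at most $n+m+K$ functions of $(x,u)$, defined near the origin and vanishing there, that starts with the entries of $x$ and $u$ and contains the entries of $f$ and $h$, and in which each further member is either
\begin{itemize}
\item[(P)] a polynomial of degree at most two in the earlier members, or
\item[(S)] a $C^\infty$ function of at most $\rho$ earlier members.
\end{itemize}
When no size is mentioned, any finite size is allowed.
\end{Def}

Every model has arity at most $n+m$, with size $n+p$. A model in which $f$ and $h$ are affine in $u$ has arity at most $n$, with size $(n+p)(m+2)$. Polynomial models have arity zero. Finite neural networks with smooth scalar activations have arity at most one. So do formulas built from arithmetic operations and elementary functions, provided that each operation is smooth at the point where it is applied. In these cases one subtracts from each intermediate quantity its value at the origin.

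The \emph{wiring} of a model consists of $n$, the type of each step, the positions of its arguments, and the positions of the entries of $f$ and $h$. For bounded $n$ and $K$ there are finitely many wirings. A \emph{formal model} is obtained by allowing complex polynomials in (P) and complex formal power series in (S), all without constant term. Taylor expansion turns a model into a formal model, and Definition \ref{def:match} applies to formal models without change.

\section{Differential Independence of the Center Manifold}\label{sec:free}

Since $s_1\ne0$, Eq. (\ref{eq:cm}) expresses $\partial_1\bx^\oo$ in terms of $\bx^\oo$ and $\partial_2\bx^\oo,\dots,\partial_\sigma\bx^\oo$. In this section we show that generically there are no further relations.

\begin{Def}[Free Series]
A vector $z\in\CC[[v]]^N$ is \emph{free} if the series $\partial^\alpha z_k$, with $1\le k\le N$ and $\alpha_1=0$, are algebraically independent over $\CC(v)$.
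\end{Def}

Freeness is preserved if $z$ is multiplied by an invertible constant matrix, if a vector of polynomials is added to $z$, or if the variables $v_i$ are multiplied by nonzero constants. The results of Sections \ref{sec:order} and \ref{sec:rigid} hold for every system with the following property.

\begin{Asu}\label{asu:free}
The system (\ref{eq:plant}) is stable, $(C^\oo,A^\oo)$ is observable, and $\bx^\oo$ is free.
\end{Asu}

\subsection{Key Lemmas}

An \emph{eigenfunction} is a nonzero $b\in\CC(v)$ such that $\LL_1b=\gamma b$ for some $\gamma\in\CC$.

\begin{Lem}\label{lem:eig}
The following statements hold.
\begin{enumerate}
\item Let $g$ be an irreducible polynomial that is not an eigenfunction. If $g$ has exponent $e\neq0$ in the factorization of $b\in\CC(v)$, then it has exponent $e-1$ in that of $\LL_1b$.
\item The irreducible factors of an eigenfunction are eigenfunctions, and its eigenvalue lies on the imaginary axis.
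\item If all irreducible factors of the denominator of $b$ are eigenfunctions, then $b$ is a finite sum of eigenfunctions.
\end{enumerate}
\end{Lem}

\begin{Proof}
Since $\deg\LL_1g\le\deg g$, the polynomial $g$ divides $\LL_1g$ only if it is an eigenfunction. This gives 1), and hence the first claim of 2). Monomials are eigenfunctions with eigenvalues on the imaginary axis, and eigenvalues add under multiplication. This gives the remaining claims.\qed
\end{Proof}

\begin{Lem}\label{lem:cascade}
Let $q\ge2$, let $a_1,\dots,a_N$ be distinct negative numbers, and let $\ell=v_1+\dots+v_\sigma$. Then the formal solution $z$, without constant term, of
\begin{equation}\label{eq:cascade}
\LL_1z_1=a_1z_1+z_1^q+\ell,\qquad \LL_1z_k=a_kz_k+z_1,\quad k=2,\dots,N,
\end{equation}
is free.
\end{Lem}

\begin{Proof}
See \ref{app}.
\end{Proof}

\begin{Lem}\label{lem:spec}
Let $z_\eta$ be a vector of series whose coefficients are rational functions over $\mathbb K$ of a parameter vector $\eta$, all defined at a complex point $\eta_0$. If $z_{\eta_0}$ is free, then $z_\eta$ is free for every generic $\eta$.
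\end{Lem}

\begin{Proof}
Freeness means that every finite set of distinct monomials in $v$ and the $\partial^\alpha z_k$, $\alpha_1=0$, is linearly independent over $\CC$. Given such a set, some maximal minor of its matrix of Taylor coefficients is nonzero at $\eta_0$. This minor is a nonzero rational function over $\mathbb K$, so it is nonzero at every generic point.\qed
\end{Proof}

\subsection{Generic Systems}

\begin{Thm}\label{thm:free}
Suppose Assumptions \ref{asu:gen} and \ref{asu:family} are satisfied. Then Assumption \ref{asu:free} holds for every stable system of the family with generic $\theta$.
\end{Thm}

\begin{Proof}
We pass from (\ref{eq:cascade}), with $N=n^\oo$ and $a_k=-k$, to the general system in three steps.

\emph{Step 1: linear couplings.} Let $\tilde\ell=(\LL_1-a_1)^{-1}\ell$, a linear form with no zero coefficient. For a matrix $A^\oo$ with the pattern of the family, consider
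\begin{equation}\label{eq:lure}
\LL_1\tilde z=A^\oo\tilde z+\be_1(\tilde z_1+\tilde\ell)^q .
\end{equation}
Choose a spanning tree of the states that is directed away from $x_1^\oo$. Take the matrix with diagonal $a_1,\dots,a_N$, with entry $1$ on each edge of the tree, and with zeros elsewhere. For this matrix $\tilde z_1=z_1-\tilde\ell$. For $k\geq2$,
\[
\tilde z_k=\prod_i(\LL_1-a_i)^{-1}(z_1-\tilde\ell),
\]
where $i$ runs over the states on the path from $x_1^\oo$ to $x_k^\oo$, with $i=1$ omitted. By partial fractions, $\tilde z_k$ is a linear form in $v$ plus a combination of the corresponding $z_i$, in which $z_k$ has a nonzero coefficient. This transformation is triangular with respect to the tree, so $\tilde z$ is free by Lemma \ref{lem:cascade}. By Lemma \ref{lem:spec}, the solution of (\ref{eq:lure}) is free for generic $A^\oo$.

\emph{Step 2: inputs.} Let $(A^\oo,B^\oo)$ be generic and let $\mathbf X_1S_1=A^\oo\mathbf X_1+B^\oo\mathbf U_1$. The coefficient of $v_i$ in $\be_1^{\rm T}\mathbf X_1v$ is $\be_1^{\rm T}(\lambda_iI-A^\oo)^{-1}B^\oo\mathbf U_1\be_i$. By observability, some entry of $\mathbf U_1\be_i$, say the $k$-th, is nonzero. Keeping only the diagonal of $A^\oo$ and the edges of one simple path from $u_k$ to $x^\oo_1$ shows that the coefficient is a nonzero rational function of $(A^\oo,B^\oo)$. It is therefore nonzero at a generic point.

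Now drive the system $\dot x^\oo=A^\oo x^\oo+B^\oo u+\be_1(x_1^\oo)^q$ by the linearized generator. Then $\bx^\oo-\mathbf X_1v$ solves (\ref{eq:lure}) with $\tilde\ell$ replaced by $\be_1^{\rm T}\mathbf X_1v$. The two linear forms differ by a rescaling of the $v_i$, which commutes with $\LL_1$. Hence this $\bx^\oo$ is free.

\emph{Step 3: the other nonlinear terms.} Let $\bx^\oo_{\theta,\epsilon}$ be the solution of (\ref{eq:cm}) for the parameter $\theta$ and the generator $\big(s(\epsilon v)/\epsilon,\bu(\epsilon v)/\epsilon\big)$, which depends polynomially on $\epsilon$. Step 2 provides a point with $\epsilon=0$ at which the numbers (\ref{eq:den}) are nonzero and $\bx^\oo_{\theta,\epsilon}$ is free. By Lemma \ref{lem:spec} it is free for generic $(\theta,\epsilon)$. Given a generic $\theta$, choose $\epsilon$ transcendental over $\mathbb K(\theta)$. Define $\tilde\theta$ by multiplying the coefficient of each monomial of degree $l$ by $\epsilon^{l-1}$. Then $(\tilde\theta,\epsilon)$ is generic and $\bx^\oo_{\tilde\theta,\epsilon}(v)=\bx^\oo_{\theta,1}(\epsilon v)/\epsilon$. Hence $\bx^\oo_{\theta,1}$ is free.

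For observability it suffices to find one observable pair with the given pattern. Take a diagonal with distinct entries. For each state, put $1$ on the first edge of a shortest path to the outputs, and put zeros elsewhere. The eigenvector for the $k$-th diagonal entry is then nonzero exactly on the selected path from $x^\oo_k$. Only the last state of that path feeds an output, so $C^\oo$ annihilates no eigenvector.\qed
\end{Proof}

\section{Minimal Order of Matching Models}\label{sec:order}

Assumption \ref{asu:free} is in force in the lemmas of this section. The difficulty is that the functions used by the model are arbitrary, so that algebraic independence cannot be applied to them directly. We handle them by means of differentials.

\subsection{Key Lemmas}

Let $\Omega$ be the space of K\"ahler differentials of $\mathbb F$ over $\CC$. It is the $\mathbb F$-vector space generated by symbols $\dd a$, $a\in\mathbb F$, subject only to $\CC$-linearity of $\dd$ and the Leibniz rule. Thus the chain rule holds in $\Omega$ for rational functions, but is not imposed for power series. We use three standard facts, see \cite[Chapter 16]{Eisenbud} and \cite{Ax}.
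\begin{itemize}
\item Elements of $\mathbb F$ are algebraically independent over $\CC$ if and only if their differentials are linearly independent.
\item Every $\CC$-linear derivation $w$ of $\mathbb F$ defines a linear functional on $\Omega$ by $\dd a\mapsto w(a)$.
\item Every such $w$ defines an additive operator on $\Omega$ by $L_w(a\,\dd b)=w(a)\,\dd b+a\,\dd w(b)$.
\end{itemize}

A \emph{vector field} is a derivation $w=\sum_iw_i\partial_i$ with $w_i\in\mathbb F$. Put $\nabla_w=\sum_iw_iL_{\partial_i}$. The operators $L_{\partial_i}$ commute, and so
\[
\nabla_w(a\xi)=w(a)\xi+a\nabla_w\xi,\qquad[\nabla_w,\nabla_{\tilde w}]=\nabla_{[w,\tilde w]} .
\]
The span $\mathcal V$ of $\dd v_1,\dots,\dd v_\sigma$ is invariant under every $\nabla_w$. Since $s$ is polynomial, $\nabla_\LL\dd a=\dd\LL a$ in $\Omega/\mathcal V$.

Let $\mathcal M_r\subset\Omega/\mathcal V$ be the span of the $\dd\partial^\alpha\bx^\oo$ with $|\alpha|\le r$. Put $\mathcal M_{-1}=0$ and $\mathcal M=\bigcup_r\mathcal M_r$, and let $J=\frac{\partial f^\oo}{\partial x^\oo}(\bx^\oo,\bu)$.

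\begin{Lem}\label{lem:inj}
For every vector $\zeta$ of fewer than $\sigma$ series there is a vector field $w$ such that $w(\zeta)=0$ and $\nabla_w$ is injective on $\mathcal M$.
\end{Lem}

\begin{Proof}
Differentiating (\ref{eq:cm}) shows that $\LL\partial^\alpha\bx^\oo$ is a polynomial in $v$ and in the derivatives of $\bx^\oo$ of order at most $|\alpha|$. Hence $\nabla_\LL\mathcal M_r\subset\mathcal M_r$. Since $s_1\ne0$, it follows by induction that $\mathcal M_r$ is spanned by the $\dd\partial^\alpha\bx^\oo$ with $|\alpha|\leq r$ and $\alpha_1=0$. By freeness their entries form a basis.

Let an indeterminate $\eta_i$ act on $\bigoplus_r\mathcal M_r/\mathcal M_{r-1}$ as $\nabla_{\partial_i}$, raising $r$ by one. This action is $\mathbb F$-linear. By the preceding paragraph, the direct sum is a free module, with basis $\dd\bx^\oo_1,\dots,\dd\bx^\oo_{n^\oo}$, over the integral domain
\[
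\mathbb F[\eta_1,\dots,\eta_\sigma]\big/\big(s_1\eta_1+\dots+s_\sigma\eta_\sigma\big)\cong\mathbb F[\eta_2,\dots,\eta_\sigma].
\]
The operator $\nabla_w$ induces multiplication by $\sum_iw_i\eta_i$. Therefore $\nabla_w$ is injective on $\mathcal M$ whenever $w\notin\mathbb F\LL$.

The equation $w(\zeta)=0$ has nonzero solutions. If one of them is not in $\mathbb F\LL$, the proof is complete. Otherwise its solution space is $\mathbb F\LL$, and we show that $w=\LL$ works. In this case $\zeta$ has $\sigma-1$ entries and a Jacobian of full rank. Choose vector fields $w^1,\dots,w^{\sigma-1}$ with $w^k(\zeta)=\be_k$. Together with $\LL$ they form a basis of the vector fields. Consequently the entries of the vectors
\[
\xi_\beta=\nabla_{w^1}^{\beta_1}\cdots\nabla_{w^{\sigma-1}}^{\beta_{\sigma-1}}\dd\bx^\oo,\qquad|\beta|=r,
\]
give a basis of $\mathcal M_r/\mathcal M_{r-1}$. The bracket $[\LL,w^k]$ annihilates $\zeta$, so it is a multiple of $\LL$. Thus $[\nabla_\LL,\nabla_{w^k}]$ preserves each $\mathcal M_r$. Starting from $\nabla_\LL\dd\bx^\oo=J\,\dd\bx^\oo$, induction on $r$ gives $\nabla_\LL\xi_\beta\equiv J\xi_\beta$ modulo $\mathcal M_{r-1}$.

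Suppose that $\nabla_\LL\xi=0$ for some $\xi\in\mathcal M_r\setminus\mathcal M_{r-1}$. Write $\xi\equiv\sum_\beta c_\beta\xi_\beta$ with row vectors $c_\beta$ over $\mathbb F$. Then some $c=c_\beta\neq0$ satisfies $\LL c+cJ=0$. Write $c=P/Q$, with $P$ a row of series and $Q$ a series, and let $P_0,Q_0$ be their lowest nonzero homogeneous parts. The terms of degree $\deg P_0+\deg Q_0$ in $Q\LL P-P\LL Q+QPJ=0$ show that $c_0=P_0/Q_0\ne0$ satisfies $\LL_1c_0+c_0A^\oo=0$. Hence $c_0$ is annihilated by $\prod_\mu(\LL_1+\mu)$, where $\mu$ runs over the eigenvalues of $A^\oo$ with multiplicity. Each factor is injective on $\CC(v)$ by Lemma \ref{lem:eig}, since $A^\oo$ is Hurwitz. This is a contradiction.\qed
\end{Proof}

Let $\zeta$ be a vector of series without constant term. For a formal series $g$ in as many variables, with partial derivatives $g_k$, put
\[
\chi_g=\dd\big(g(\zeta)\big)-\sum_kg_k(\zeta)\,\dd\zeta_k .
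\]
Let $\mathcal N(\zeta)\subset\Omega$ be the span of all $\chi_g$. Passing to the quotient by $\mathcal N(\zeta)$ imposes the chain rule for every function of $\zeta$. For a vector field $w$ one has $w(g(\zeta))=\sum_kg_k(\zeta)w(\zeta_k)$, and the Leibniz rule gives
\begin{equation}\label{eq:contact}
L_w\chi_g=\nabla_w\chi_g=\sum_kw(\zeta_k)\,\chi_{g_k}.
\end{equation}
In particular, $\mathcal N(\zeta)$ is invariant under $L_w$ and $\nabla_w$.

\begin{Lem}\label{lem:indep}
Let $\mathcal N=\mathcal N(\zeta^1)+\dots+\mathcal N(\zeta^t)$, where each $\zeta^i$ has fewer than $\sigma$ entries. Then $\dd v_1,\dots,\dd v_\sigma,\dd\bx^\oo_1,\dots,\dd\bx^\oo_{n^\oo}$ are linearly independent in $\Omega/\mathcal N$.
\end{Lem}

\begin{Proof}
We show by induction on $t$ that $\mathcal M$ maps injectively to $\Omega/(\mathcal V+\mathcal N)$. This is clear for $t=0$. Let $\mathcal N'$ be the sum of the first $t-1$ spaces, and regard $\mathcal M$ as a subspace of $\Omega/(\mathcal V+\mathcal N')$. Take $w$ from Lemma \ref{lem:inj} for $\zeta=\zeta^t$. By (\ref{eq:contact}), $\nabla_w\chi_g=0$ for every generator $\chi_g$ of $\mathcal N(\zeta^t)$.

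Suppose that a nonzero $\xi\in\mathcal M$ is a combination of these generators in the quotient. Choose $\xi$ and the combination with as few terms as possible, and normalize one coefficient to $1$. Then $\nabla_w\xi\in\mathcal M$ is a shorter combination, so it is zero. This contradicts Lemma \ref{lem:inj} and completes the induction.

It follows that a linear relation modulo $\mathcal N$ among the listed differentials involves only the $\dd v_i$. The functional defined by $\partial_i$ vanishes on $\mathcal N$, and it extracts the coefficient of $\dd v_i$ from such a relation. Hence the relation is trivial.\qed
\end{Proof}

\subsection{The Lower Bound}

We are now ready for the main result of the paper.

\begin{Thm}\label{thm:order}
Suppose Assumption \ref{asu:gen} is satisfied.
\begin{enumerate}
\item Under Assumption \ref{asu:free}, every model or formal model of arity less than $\sigma$ that matches the moment with precision of degree $\infty$ has order $n\ge n^\oo$.
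\item Under Assumption \ref{asu:free}, for every $K$ there is a finite $\kappa_0$ such that no model of order less than $n^\oo$, arity less than $\sigma$ and size at most $K$ matches the moment with precision of degree $\kappa_0$.
\item For a family satisfying Assumption \ref{asu:family} and every $K$, the conclusion of 2) holds, with one $\kappa_0$, for all stable systems whose parameter $\theta$ lies outside a proper algebraic subset.
\end{enumerate}
\end{Thm}

\begin{Proof}
1) Let $\varphi^1,\dots,\varphi^t$ be the argument vectors of the steps of type (S), in their order of appearance. Let $\mathcal R\subset\CC[[x^\oo,x,u]]$ be the $\CC$-algebra generated by the variables and by all $g(\varphi^i)$, where $g$ is an arbitrary formal series. It contains the entries of $f^\oo,h^\oo,f,h$. For $G\in\mathcal R$ write $\widehat G=G(\bx^\oo,\bx,\bu)$, and put $\mathcal N=\sum_i\mathcal N(\widehat{\varphi^i})$. The entries of $\varphi^i$ lie in the subalgebra generated by the variables and the earlier steps. Induction on $i$ therefore shows that $\mathcal R$ is closed under partial differentiation, and that
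\begin{equation}\label{eq:chain}
\dd\widehat G=\widehat{\frac{\partial G}{\partial x^\oo}}\,\dd\bx^\oo+\widehat{\frac{\partial G}{\partial x}}\,\dd\bx+\widehat{\frac{\partial G}{\partial u}}\,\dd\bu\qquad\text{in }\Omega/\mathcal N,\quad G\in\mathcal R .
\end{equation}

In $\Omega/\mathcal N$, let $\mathcal X^\oo$ and $\mathcal X$ be the spans of $\dd\bx^\oo$ and $\dd\bx$. Let $\mathcal W_j$ be the span of the $\dd\LL^i\bu$ with $0\le i<j$. By (\ref{eq:contact}) the operator $L=L_\LL$ acts on $\Omega/\mathcal N$, and $L\,\dd a=\dd\LL a$. Eqs. (\ref{eq:cm}), (\ref{eq:match}) and (\ref{eq:chain}) give
\begin{equation}\label{eq:inv}
L\mathcal X^\oo\subset\mathcal X^\oo+\mathcal W_1,\qquad L\mathcal X\subset\mathcal X+\mathcal W_1,\qquad L\mathcal W_j\subset\mathcal W_{j+1}.
\end{equation}
From $\by^\oo=h(\bx,\bu)$ we obtain $L^j\dd\by^\oo\in\mathcal X+\mathcal W_{j+1}$. From $\by^\oo=h^\oo(\bx^\oo,\bu)$ we obtain $L^j\dd\by^\oo\equiv O_j\,\dd\bx^\oo$ modulo $\mathcal W_{j+1}$, where
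\begin{equation}\label{eq:obs}
O_0=\frac{\partial h^\oo}{\partial x^\oo}(\bx^\oo,\bu),\qquad O_{j+1}=\LL O_j+O_jJ .
\end{equation}
At $v=0$ one has $O_j=C^\oo(A^\oo)^j$. If $\nu$ is the observability index of $(C^\oo,A^\oo)$, the matrix obtained by stacking $O_0,\dots,O_{\nu-1}$ therefore has rank $n^\oo$ over $\mathbb F$. Hence
\begin{equation}\label{eq:incl}
\mathcal X^\oo\subset\mathcal X+\mathcal W_\nu .
\end{equation}
The $\LL^i\bu$ are polynomials in $v$, so $\mathcal W_j$ lies in the span of the $\dd v_i$. By Lemma \ref{lem:indep},
\begin{equation}\label{eq:dim}
\dim(\mathcal X^\oo+\mathcal W_j)=n^\oo+\dim\mathcal W_j\qquad\text{for all }j.
\end{equation}
Since $\dim\mathcal X\le n$, Eqs. (\ref{eq:incl}) and (\ref{eq:dim}) give $n\ge n^\oo$.

2) Fix one of the finitely many wirings. Regard as unknowns the coefficients of $\bx^\oo$, of $\bx$, and of the polynomials and series used in the steps. No series has a constant term. Equating coefficients in (\ref{eq:cm}) and (\ref{eq:match}) thus gives countably many polynomial equations $E_i=0$ over the countable field $\mathbb K(\theta)$, in countably many unknowns.

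Suppose that the $E_i$ generate a proper ideal. The residue field of a maximal ideal containing it is a countable extension of $\mathbb K(\theta)$, so it embeds in $\CC$ over $\mathbb K(\theta)$. This yields a formal model that contradicts 1). Hence there is a finite identity
\begin{equation}\label{eq:null}
1=\sum_iQ_iE_i
\end{equation}
with polynomials $Q_i$. Let $\kappa_0$ be the largest degree in $v$ from which one of these $E_i$ arises. A model that matched with precision of degree $\kappa_0$ would annihilate all of them, which is impossible. Finally take the largest $\kappa_0$ over the wirings.

3) The stable parameters form a nonempty open set, so one of them is generic. By Theorem \ref{thm:free}, Eq. (\ref{eq:null}) holds for it. Its entries are algebraically independent over $\mathbb K$, so clearing denominators gives a polynomial identity $\Theta(\theta)=\sum_i\tilde Q_iE_i$ in $\theta$ and the unknowns, with $\Theta\neq0$. The argument in 2) applies wherever $\Theta(\theta)\ne0$. Take the product of the polynomials $\Theta$ over the wirings.\qed
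\end{Proof}

\subsection{Comparison of Model Classes}

\begin{Cor}\label{cor:order}
Suppose Assumptions \ref{asu:gen} and \ref{asu:free} are satisfied and ${\rm rank}\,\mathbf U_1=m<\sigma$. Then there is a finite $\kappa_0$ such that the minimal order of a model matching the moment with precision of degree $\kappa$ is as given in Table \ref{tab}. Each minimum is attained by a stable model. In a family satisfying Assumption \ref{asu:family}, the first two rows hold with one $\kappa_0$ for all stable systems outside a proper algebraic subset.
\end{Cor}

\begin{table}[ht]
\centering
\caption{Minimal order under the assumptions of Corollary \ref{cor:order}}\label{tab}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Class of models} & \textbf{Precision} & \textbf{Minimal order}\\
\hline
All smooth models & $\kappa_0\le\kappa\le\infty$ & $\min\{n^\oo,\sigma-m\}$\\
\hline
$f,h$ affine in $u$ (for $f^\oo,h^\oo$ affine in $u$) & $\kappa_0\le\kappa\le\infty$ & $\min\{n^\oo,\sigma\}$\\
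\hline
Polynomial models, or all models of arity less than $\sigma$ & $\kappa=\infty$ & $n^\oo$\\
\hline
\end{tabular}
\end{table}

\begin{Proof}
A smooth model with $n<\sigma-m$, or an input-affine model with $n<\sigma$, has arity less than $\sigma$ and size at most $(\sigma+p)(m+2)$. The lower bounds thus follow from Theorem \ref{thm:order}. The order $n^\oo$ is attained by the system itself.

The other two orders are attained by the constructions of \cite{HA} and \cite{Astolfi}, which we recall in real coordinates. By the reduced-order observer theorem \cite{Luenberger}, there are a Hurwitz matrix $A$ of order $\sigma-m$ and matrices $B,\mathbf X_1$ such that $\mathbf X_1S_1=A\mathbf X_1+B\mathbf U_1$ and $[\mathbf X_1^{\rm T}\ \mathbf U_1^{\rm T}]$ is invertible. For $f=Ax+Bu$, the formal mapping $v\mapsto(\bx,\bu)$ is then invertible. By Borel's lemma there is a smooth $h$ with Taylor series $\by^\oo\circ(\bx,\bu)^{-1}$, and (\ref{eq:match}) holds. For the order $\sigma$, take $f=s(x)+B(u-\bu(x))$ with $S_1-B\mathbf U_1$ Hurwitz, so that $\bx=v$. Then take a smooth $h(x)$ with Taylor series $\by^\oo$.\qed
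\end{Proof}

\begin{Rem}
For each finite $\kappa$, truncation of $h$ gives a polynomial model of order $\sigma-m$, as in \cite{HA}. If $\sigma-m<n^\oo$, Theorem \ref{thm:order} shows that the size of such models must tend to infinity with $\kappa$, however the freedom in the state equation is used. It also shows that any saving of states over Method I, whether by Method II or by another method, is confined to a bounded range of $\kappa$.
\end{Rem}

\subsection{A Uniform Bound on the Error}

Theorem \ref{thm:order} leaves open whether models of a fixed size can come arbitrarily close to matching. The next result excludes this at the cost of one variable. For a stable model, let $\mathbf Y_l$ be the coefficient matrices of its own moment $\by=h(\bx,\bu)$.

\begin{Thm}\label{thm:gap}
Suppose Assumptions \ref{asu:gen} and \ref{asu:free} are satisfied. For every $K$ there are $\kappa_1<\infty$ and $\varepsilon>0$ such that
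\[
\max_{1\le l\le\kappa_1}\|\mathbf Y_l-\mathbf Y^\oo_l\|\ge\varepsilon
\]
for every stable model of order $n<n^\oo$, arity at most $\sigma-2$ and size at most $K$. In particular, such a bound holds for all stable smooth models with $n<\min\{n^\oo,\sigma-m-1\}$.
\end{Thm}

\begin{Proof}
Fix a wiring and an integer $r\geq\nu$. Apply the chain rule, and use $\LL\bx=f(\bx,\bu)$ to eliminate derivatives of $\bx$ with respect to $v_1$. This expresses the $\partial^\alpha\by$, $|\alpha|\le r$, as rational functions of the following quantities: $v$, the coefficients of the steps (P), the derivatives of order at most $r$ of the functions in the steps (S), evaluated at their arguments, and the $\partial^\alpha\bx$ with $\alpha_1=0$ and $|\alpha|\le r$. The denominators are powers of $s_1(v)$, and the rational functions are the same for all models with this wiring. As $r\to\infty$, the number of quantities is
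\begin{equation}\label{eq:count1}
n\binom{r+\sigma-1}{\sigma-1}+O(r^{\sigma-2}).
\end{equation}

On the other hand, $\nabla_\LL^j\dd\by^\oo=O_j\,\dd\bx^\oo$ in $\Omega/\mathcal V$, with $O_j$ as in (\ref{eq:obs}). Thus $\mathcal M_0$ lies in the span of the $\dd\partial^\alpha\by^\oo$ with $|\alpha|\le\nu$. Applying the $\nabla_{\partial_i}$ shows that $\mathcal M_{r-\nu}$ lies in the span of those with $|\alpha|\le r$. Hence at least
\begin{equation}\label{eq:count2}
\dim\mathcal M_{r-\nu}=n^\oo\binom{r-\nu+\sigma-1}{\sigma-1}
\end{equation}
entries of the $\partial^\alpha\by^\oo$, $|\alpha|\le r$, are algebraically independent over $\CC$.

For large $r$, the number (\ref{eq:count2}) exceeds (\ref{eq:count1}). There is then a polynomial $P$ such that $P\big((\partial^\alpha\by)_\alpha\big)=0$ for every stable model with this wiring, while $P\big((\partial^\alpha\by^\oo)_\alpha\big)\ne0$. Select a nonzero Taylor coefficient of the latter series. It is given by a polynomial in finitely many coefficients of the moment, which vanishes for every such model and does not vanish for the system. The claim follows by continuity, since there are finitely many wirings.\qed
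\end{Proof}

\section{Rigidity of Matching Models}\label{sec:rigid}

We now describe the models of small arity that do match the moment. Apply the input $\epsilon u(t)$ with zero initial state, and expand the output in powers of $\epsilon$. Two systems have \emph{the same Volterra series} if these expansions agree for every continuous $u$. For analytic systems this means that, on each bounded time interval, the outputs agree for all sufficiently small inputs. As in \cite{HA}, let $\mathcal U^{(j)}$ be the matrix obtained by stacking $\mathbf U_1,\mathbf U_1S_1,\dots,\mathbf U_1S_1^j$. Recall that $\nu$ is the observability index of $(C^\oo,A^\oo)$.

\begin{Thm}\label{thm:rigid}
Suppose Assumptions \ref{asu:gen} and \ref{asu:free} are satisfied. Let a model of order $n$ and arity less than $\sigma$ match the moment with precision of degree $\infty$. Assume that either
\begin{enumerate}
\item $\mathcal U^{(n)}$ has full row rank, or
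\item $n=n^\oo$ and $\mathcal U^{(\nu)}$ has full row rank.
\end{enumerate}
Then the model has the same Volterra series as the system (\ref{eq:plant}). In particular, for $m=1$ this holds for every smooth model of order $n<\sigma-1$ that matches the moment with precision of degree $\infty$.
\end{Thm}

\begin{Proof}
We keep the notation of the proof of Theorem \ref{thm:order} and put $\mathcal E_j=\mathcal X^\oo+\mathcal X+\mathcal W_j$. The linear part of $\LL^i\bu$ is $\mathbf U_1S_1^iv$. By Lemma \ref{lem:indep}, $\dim\mathcal W_{j+1}=m(j+1)$ whenever $\mathcal U^{(j)}$ has full row rank.

We claim that the entries of $\dd\bu$ are linearly independent modulo $\mathcal E_0$. Suppose instead that $c\,\dd\bu\in\mathcal E_0$ for a nonzero row $c$ over $\mathbb F$. Applying $L$ repeatedly and using (\ref{eq:inv}) gives
\begin{equation}\label{eq:dep}
c\,\dd\LL^j\bu\in\mathcal E_j\qquad\text{for all }j,
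\end{equation}
so that $\dim\mathcal E_{j+1}\le\dim\mathcal E_j+m-1$. In case 1), Eq. (\ref{eq:dim}) then yields
\[
n^\oo+m(n+1)\le\dim\mathcal E_{n+1}\le n^\oo+n+(m-1)(n+1),
\]
which is false. In case 2), Eqs. (\ref{eq:incl}) and (\ref{eq:dim}) force $\mathcal E_\nu=\mathcal X^\oo+\mathcal W_\nu$. By (\ref{eq:dep}) with $j=\nu$, the space $\mathcal X^\oo+\mathcal W_{\nu+1}$ then has dimension less than $n^\oo+m(\nu+1)$, contrary to (\ref{eq:dim}). This proves the claim.

Let $\mathcal I=\{G\in\mathcal R:\widehat G=0\}$. It contains the entries of $h^\oo-h$. By (\ref{eq:chain}) and the claim, $G\in\mathcal I$ implies $\partial G/\partial u_i\in\mathcal I$ for each $i$. The identity $\LL\widehat G=0$ then gives
\[
\frac{\partial G}{\partial x^\oo}f^\oo+\frac{\partial G}{\partial x}f\in\mathcal I .
\]
Every element of $\mathcal I$ vanishes at the origin. Since $\mathcal I$ is closed under differentiation in $u$, the series $G(0,0,u)$ is zero for every $G\in\mathcal I$.

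Now apply $\epsilon u(t)$, with $u$ polynomial in $t$, to both systems. By the two closure properties, every time derivative of $y^\oo-y$ is a sum of elements of $\mathcal I$, evaluated along the trajectory and multiplied by polynomials in the derivatives of the input. Its expansion in $\epsilon$ therefore vanishes at $t=0$. The coefficient of $\epsilon^l$ in $y^\oo-y$ is obtained by solving finitely many linear equations with constant coefficients, each forced by a polynomial in $u$ and the earlier solutions. It is thus analytic in $t$, and so it is identically zero. It also depends continuously on $u$ in the uniform norm on bounded intervals. Hence it vanishes for every continuous $u$.

For $m=1$ and $n<\sigma-1$, the arity is at most $n+1<\sigma$, and $\mathcal U^{(n)}$ has full row rank by observability.\qed
\end{Proof}

\begin{Rem}
Let $m=1$ and $B^\oo\neq0$. Under Assumptions \ref{asu:gen} and \ref{asu:free}, the moment determines the Volterra series among all smooth models of order at most $n^\oo$ if and only if $\sigma\ge n^\oo+2$. Sufficiency is Theorem \ref{thm:rigid}. If $\sigma\le n^\oo+1$, the model of order $\sigma-1$ in Corollary \ref{cor:order} can be given poles different from those of $A^\oo$, and its linearization then has a different transfer function. By comparison, a linear single-input, single-output system of order $n^\oo$ has $2n^\oo+1$ parameters, so it needs about twice as many frequencies.
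\end{Rem}

\begin{Rem}
Some rank condition is necessary in Theorem \ref{thm:rigid}. If the generator is linear and $\mathcal U^{(j)}$ does not have full row rank, there is a nonzero stable linear filter of order at most $j$ with zero moment. Connecting it in parallel with the system gives a matching polynomial model with a different Volterra series.
\end{Rem}

\section{Examples}\label{sec:ex}

\subsection{An Explicit System}

Consider
\[
\dot x^\oo_1=-x^\oo_1+(x^\oo_1)^2+u,\qquad\dot x^\oo_k=-kx^\oo_k+x^\oo_1,\quad k=2,\dots,100,\qquad y^\oo=\sum_{k=1}^{100}x^\oo_k,
\]
with any linear generator satisfying Assumption \ref{asu:gen}. The eigenvalues of $A^\oo$ are simple and have nonnegative eigenvectors, so $(C^\oo,A^\oo)$ is observable. After a rescaling of the $v_i$, Eq. (\ref{eq:cm}) becomes (\ref{eq:cascade}). Thus Assumption \ref{asu:free} holds by Lemma \ref{lem:cascade}, with no appeal to genericity.

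For ten sinusoids of any distinct frequencies, $\sigma=20$. The minimal order for matching to all degrees is then $19$ for smooth models, $20$ for input-affine models, and $100$ for polynomial models or neural networks. For $51$ sinusoids no smooth model of order less than $100$ matches to all degrees, and every smooth model of order $100$ that does so has the Volterra series of the system.

\subsection{The RL Ladder}

The ladder circuit of \cite{HA} has $100$ states with tridiagonal linear coupling, and quadratic and cubic terms in each state. Both inputs enter the first equation, and the output is the first state. If its coefficients are regarded as parameters, the resulting family satisfies Assumption \ref{asu:family}. Take a generator satisfying Assumption \ref{asu:gen} with ${\rm rank}\,\mathbf U_1=2<\sigma$. For all stable parameter values outside a proper algebraic subset, the minimal order for large $\kappa$ is $\min\{100,\sigma-2\}$. We do not decide whether the nominal values used in \cite{HA} lie outside this subset.

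\subsection{Role of the Assumptions}

The nonlinear term in Assumption \ref{asu:family} cannot be dropped. If the state equation and the generator are linear, the moment is a polynomial, and the construction in Corollary \ref{cor:order} gives a polynomial model of order $\sigma-m$ for any $n^\oo$.

Nor can ``simple'' be weakened to ``semi-simple'' in Assumption \ref{asu:gen}. Take a linear generator with $\sigma_0<\sigma$ distinct eigenvalues, and the system of Step 2 in the proof of Theorem \ref{thm:free} with a linear output. The nonlinear part of its moment depends only on the $\sigma_0$ linear forms $\be_1^{\rm T}\mathbf X_1S_1^jv$, $0\le j<\sigma_0$. The model of order $\sigma-m$ can then be chosen with arity at most $\sigma_0$.

\section{Conclusions and Future Works}\label{sec:concl}

The minimal order for high-precision moment matching has been determined for generic stable polynomial systems in the families of Assumption \ref{asu:family}, driven by generators that satisfy Assumption \ref{asu:gen} with ${\rm rank}\,\mathbf U_1=m<\sigma$. It equals $\min\{n^\oo,\sigma-m\}$. Every model that is smaller than the system and matches to all degrees must contain a function that is not a finite superposition of polynomials and smooth functions of fewer than $\sigma$ variables. Under an excitation condition, smooth models of order below $\sigma-m$ that match to all degrees reproduce the whole Volterra series.

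The degrees $\kappa_0$ and $\kappa_1$ are shown to be finite, but no explicit bound on them is obtained. Such a bound would tell how fast the size of a reduced-order model must grow with the precision. The minimal order for generators with repeated eigenvalues also remains open.

\appendix
\section{Proof of Lemma \ref{lem:cascade}}\label{app}

Write $\mathbb E=\CC(v)$, $a=a_1$ and $b'=\LL_1b$ for $b\in\mathbb E$. In this appendix all multi-indices have $\alpha_1=0$. The operators $\delta_i=v_i\partial_i$ commute with $\LL_1$. The $\delta^\alpha z_k$ and the $\partial^\alpha z_k$ are related by an invertible triangular transformation over $\mathbb E$, so it suffices to prove that the former are algebraically independent over $\mathbb E$.

Introduce indeterminates $Z_\alpha$ and $Y_{k,\alpha}$, $2\le k\le N$. Write $Z=Z_0$, and let $\delta_i$, $i\ge2$, act on the $Z_\alpha$ as the derivation $\delta_iZ_\alpha=Z_{\alpha+\be_i}$. Let $\mathcal A$ be the polynomial ring over $\mathbb E$ in all $Z_\alpha$, and let $\mathcal B$ be the polynomial ring over $\mathcal A$ in all $Y_{k,\alpha}$. Extend the derivation $'$ to $\mathcal B$ by
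\[
Z_\alpha'=\delta^\alpha(Z^q)+aZ_\alpha+\delta^\alpha\ell,\qquad Y_{k,\alpha}'=a_kY_{k,\alpha}+Z_\alpha .
\]
By (\ref{eq:cascade}), the substitution $Z_\alpha\mapsto\delta^\alpha z_1$, $Y_{k,\alpha}\mapsto\delta^\alpha z_k$ carries $'$ to $\LL_1$. Its kernel is therefore a proper ideal that is invariant under $'$. Call a ring with a derivation \emph{simple} if it has no nonzero proper invariant ideal. It suffices to show that $\mathcal B$ is simple.

We use the following lemma of Shamsuddin \cite{Sham}. \emph{Let $R\supset\mathbb Q$ be simple, and extend its derivation to $R[T]$ by $T'=\phi T+\psi$, with $\phi,\psi\in R$. If $R[T]$ is not simple, then $(T+r)'=\phi\,(T+r)$ for some $r\in R$.} To see this, let $e$ be the least degree of a nonzero element in a nonzero proper invariant ideal. The coefficients of $T^e$ in its elements of degree at most $e$ form a nonzero invariant ideal of $R$. So the ideal contains a monic $P=T^e+cT^{e-1}+\cdots$, and $e\ge1$. By minimality $P'=e\phi P$, and the coefficient of $T^{e-1}$ shows that $r=c/e$ works.

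Starting from $\mathbb E[Z]$, we adjoin the other $Z_\alpha$ one at a time, in order of increasing $|\alpha|$, and then the $Y_{k,\alpha}$. Each extension has the above form, with $\phi=qZ^{q-1}+a$ or $\phi=a_k$. An increasing union of simple rings is simple. Hence it suffices to prove the following three claims.
\begin{itemize}
\item[(i)] $\mathbb E[Z]$ is simple.
\item[(ii)] The operator $\Lambda P=P'-(qZ^{q-1}+a)P$ is injective on $\mathcal A$.
\item[(iii)] No $P\in\mathcal B\setminus\mathcal A$ satisfies $P'=\gamma P$ with $\gamma\in\CC$.
\end{itemize}

\paragraph{Proof of (i)}
If (i) fails, Gauss's lemma gives $P,Q\in\CC[v,Z]$ with $P'=QP$ and $\deg_ZP>0$. The substitutions $(v,Z)\mapsto(\tau v,\tau Z)$ with $\tau^{q-1}=1$ commute with the derivation. Replacing $P$ by the product of its images, we may assume that $P$ and $Q$ are invariant under them.

Give $Z$ weight $1$ and each $v_i$ weight $q$. All weights occurring in $P$ and $Q$ are then multiples of $q-1$. Put $\Delta=Z^q+\ell$. The derivation is the sum of $\Delta\partial_Z$, which raises weights by $q-1$, and $\LL_1+aZ\partial_Z$, which preserves them. Hence $Q=cZ^{q-1}+\gamma$ with $c,\gamma\in\CC$, and the highest power of $Z$ gives $c=\deg_ZP>0$.

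Let $P_0$ be the part of $P$ of highest weight, and $P_1$ the part whose weight is lower by $q-1$. Then $\Delta\partial_ZP_0=cZ^{q-1}P_0$, so $P_0^q/\Delta^c$ does not depend on $Z$. As $\Delta$ is irreducible, $P_0=g\Delta^e$, where $g\in\CC[v]$ and $e=c/q$ is a positive integer. The next weight gives
\[
\Delta\partial_ZP_1+(\LL_1+aZ\partial_Z)P_0=cZ^{q-1}P_1+\gamma P_0,
\]
that is,
\[
\partial_Z\Big(\frac{P_1}{P_0}\Big)=\frac{\gamma-eaq-g'/g}{\Delta}-\frac{e(\ell'-aq\ell)}{\Delta^2}.
\]
Now $\partial_Z(Z/\Delta)=(1-q)/\Delta+q\ell/\Delta^2$. Modulo $Z$-derivatives of rational functions we may thus replace $1/\Delta^2$ by $(q-1)/(q\ell\Delta)$. The function $1/\Delta$ has simple poles, so it is not such a derivative, and its total coefficient must vanish. This reads
\[
\frac{g'}g+\frac{e(q-1)}q\,\frac{\ell'}\ell=\gamma-ea .
\]
Thus $g^q\ell^{e(q-1)}$ is an eigenfunction. By Lemma \ref{lem:eig} so is $\ell$, which is false because $\lambda_1\ne\lambda_\sigma$.

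\paragraph{Leading terms}
Grade $\mathcal A$ by total degree in the $Z_\alpha$. Let $X$ be the $\mathbb E$-linear derivation with $XZ_\alpha=\delta^\alpha(Z^q)$. It raises degrees by $q-1$, and the rest of the derivation $'$ does not raise degrees.

For $\alpha\ne0$ put $W_\alpha=\delta^\alpha(Z^{1-q})$. This is $(1-q)Z^{-q}Z_\alpha$ plus an expression in $Z^{-1}$ and the $Z_\beta$ with $|\beta|<|\alpha|$. Hence $\mathcal A[Z^{-1}]$ is the polynomial ring in the $W_\alpha$ over $\mathbb E[Z,Z^{-1}]$. On expressions with constant coefficients $X$ commutes with the $\delta_i$, so $XW_\alpha=\delta^\alpha(1-q)=0$. In the new variables $X=Z^q\partial_Z$, and its kernel is the polynomial ring in the $W_\alpha$ over $\mathbb E$. Each $W_\alpha$ is homogeneous of degree $1-q$. A nonzero homogeneous element of the kernel therefore either belongs to $\mathbb E$ or has degree at most $1-q$. For $P\in\mathcal A$ of degree $e$, with leading homogeneous part $P_e$, we deduce the following.
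\begin{itemize}
\item[(a)] If $e\ge1$, then $P'$ has degree $e+q-1$.
\item[(b)] If $e\ge2$, then $\Lambda P$ has degree $e+q-1$, unless $e=q$ and $P_e\in\mathbb EZ^q$.
\end{itemize}
Indeed, the parts of degree $e+q-1$ are $XP_e$ and $Z^qX(P_e/Z^q)$, respectively.

\paragraph{Proof of (ii)}
Let $\Lambda P=0$. By (b), $P=bZ'+\tilde P$ with $b\in\mathbb E$ and $\deg\tilde P<q$. Since $\Lambda(bZ')=b'Z'+b\ell'$ has degree at most $q$, a second use of (b) gives $\deg\tilde P\le1$. Write $\tilde P=\sum_\alpha b_\alpha Z_\alpha+c$ with coefficients in $\mathbb E$. The part of degree $q$ in $\Lambda P=0$ is
\[
b'Z^q+\sum_\alpha b_\alpha\big(\delta^\alpha(Z^q)-qZ^{q-1}Z_\alpha\big)=0 .
\]
The bracket equals $(1-q)Z^q$ for $\alpha=0$ and vanishes for $|\alpha|=1$. For $|\alpha|\ge2$ it is nonzero, and the indices in each of its monomials sum to $\alpha$. Hence $b_\alpha=0$ for $|\alpha|\ge2$, and $b'=(q-1)b_0$. With $b_i=b_{\be_i}$, the remaining terms are
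\begin{equation}\label{eq:rest}
(ab'+b_0')Z-qcZ^{q-1}+\sum_{i\ge2}b_i'Z_{\be_i}+(b'+b_0)\ell+b\ell'+\sum_{i\ge2}b_iv_i+c'-ac=0 .
\end{equation}
In particular $b_i'=0$ for $i\geq2$, so each nonzero $b_iv_i$ is an eigenfunction with eigenvalue $\lambda_i$. We show that $b=0$.

Let $q\ge3$. The coefficient of $Z^{q-1}$ in (\ref{eq:rest}) gives $c=0$, and that of $Z$ gives $b_0'=-a(q-1)b_0$. By Lemma \ref{lem:eig}, $b_0=0$, and so $b'=0$. What remains is $b\ell'+\sum_{i\ge2}b_iv_i=0$. Its component with eigenvalue $\lambda_1$ is $\lambda_1bv_1$, whence $b=0$.

Let $q=2$. Then $b_0=b'$ and $2c=b''+ab'$, and (\ref{eq:rest}) reduces to
\begin{equation}\label{eq:third}
\tfrac12(b'''-a^2b')+2\ell b'+\ell'b+\sum_{i\ge2}b_iv_i=0 .
\end{equation}
Suppose that the denominator of $b$ had an irreducible factor that is not an eigenfunction. By Lemma \ref{lem:eig}, $b'''$ would have a pole along it of higher order than any other term of (\ref{eq:third}), which is impossible. Thus $b$ is a finite sum of eigenfunctions with distinct eigenvalues. Assume $b\ne0$, and let $b^+$ and $b^-$ be the terms whose eigenvalues $\jj\gamma_+$ and $\jj\gamma_-$ have the largest and the smallest imaginary part. Recall (\ref{eq:diag}). If $\gamma_+\ge0$, the component of the left-hand side of (\ref{eq:third}) with eigenvalue $\jj(\gamma_++\omega)$ is $\jj(2\gamma_++\omega)v_1b^+\ne0$. If $\gamma_+<0$, then $\gamma_-<0$, and the component with eigenvalue $\jj(\gamma_--\omega)$ is $\jj(2\gamma_--\omega)v_\sigma b^-\ne0$. Both cases contradict (\ref{eq:third}), so $b=0$.

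For every $q$ we now have $b=b_0=c=0$ and $\sum_{i\ge2}b_iv_i=0$. The $\lambda_i$ are distinct, so all $b_i$ vanish and $P=0$.

\paragraph{Proof of (iii)}
If $P'=\gamma P$, then $\partial P/\partial Y_{k,\alpha}$ satisfies the same equation with $\gamma-a_k$ in place of $\gamma$. After repeated differentiation we may assume that
\[
P=\sum_{k,\alpha}c_{k,\alpha}Y_{k,\alpha}+r,\qquad c_{k,\alpha},r\in\mathcal A,
\]
where the $c_{k,\alpha}$ are not all zero and $c_{k,\alpha}'=(\gamma-a_k)c_{k,\alpha}$. By (a), each $c_{k,\alpha}$ lies in $\mathbb E$. By Lemma \ref{lem:eig}, it is zero unless $a_k={\rm Re}\,\gamma$, so only one value of $k$ occurs. Then $r'-\gamma r=-\sum_\alpha c_{k,\alpha}Z_\alpha$ has degree one. But by (a), $r'-\gamma r$ either lies in $\mathbb E$ or has degree at least $q\ge2$. This contradiction proves (iii) and the lemma.\qed

\begin{thebibliography}{99}

\bibitem{ABKW} A.~C. Antoulas, J.~A. Ball, J.~Kang, and J.~C. Willems. On the solution of the minimal rational interpolation problem. \emph{Linear Algebra and its Applications}, 137/138:511--573, 1990.

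\bibitem{Astolfi} A.~Astolfi. Model reduction by moment matching for linear and nonlinear systems. \emph{IEEE Transactions on Automatic Control}, 55(10):2321--2336, 2010.

\bibitem{Ax} J.~Ax. On Schanuel's conjectures. \emph{Annals of Mathematics}, 93(2):252--268, 1971.

\bibitem{CS} P.~J. Cassidy and M.~F. Singer. Galois theory of parameterized differential equations and linear differential algebraic groups. In \emph{Differential Equations and Quantum Groups}. European Mathematical Society, 2007.

\bibitem{CMP} G.~Conte, C.~H. Moog, and A.~M. Perdon. \emph{Algebraic Methods for Nonlinear Control Systems}. Springer, second edition, 2007.

\bibitem{Doebeli} C.~Doebeli, A.~Astolfi, D.~Kalise, A.~Moreschini, G.~Scarciotti, and J.~Simard. A polynomial approximation scheme for nonlinear model reduction by moment matching. arXiv:2412.13371, 2024.

\bibitem{Eisenbud} D.~Eisenbud. \emph{Commutative Algebra with a View Toward Algebraic Geometry}. Springer, 1995.

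\bibitem{GVV} K.~Gallivan, A.~Vandendorpe, and P.~Van Dooren. Model reduction of MIMO systems via tangential interpolation. \emph{SIAM Journal on Matrix Analysis and Applications}, 26(2):328--349, 2004.

\bibitem{HA} C.~Huang and A.~Astolfi. Power-series approach to moment-matching-based model reduction of MIMO polynomial nonlinear systems. arXiv:2508.13595, 2025.

\bibitem{Huang} J.~Huang. \emph{Nonlinear Output Regulation: Theory and Applications}. SIAM, 2004.

\bibitem{IA} T.~C. Ionescu and A.~Astolfi. Nonlinear moment matching-based model order reduction. \emph{IEEE Transactions on Automatic Control}, 61(10):2837--2847, 2016.

\bibitem{Luenberger} D.~G. Luenberger. An introduction to observers. \emph{IEEE Transactions on Automatic Control}, 16(6):596--602, 1971.

\bibitem{Ostrowski} A.~Ostrowski. \"Uber Dirichletsche Reihen und algebraische Differentialgleichungen. \emph{Mathematische Zeitschrift}, 8:241--298, 1920.

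\bibitem{PG} R.~Padhi and S.~Gugercin. Beyond linear subspaces: Nonlinear moment matching meets quadratic manifolds. arXiv:2608.19486, 2026.

\bibitem{Park} H.~Park, H.~Jang, A.~Astolfi, H.~Shim, and J.~G. Lee. Nonlinear moments as equivalence classes: A Lyapunov--Perron approach to the invariance equation. arXiv:2611.28528, 2026.

\bibitem{SA} G.~Scarciotti and A.~Astolfi. Nonlinear model reduction by moment matching. \emph{Foundations and Trends in Systems and Control}, 4(3--4):224--409, 2017.

\bibitem{Sham} A.~Shamsuddin. PhD thesis, University of Leeds, 1977.

\bibitem{Wilkie} A.~J. Wilkie. Some local definability theory for holomorphic functions. In \emph{Model Theory with Applications to Algebra and Analysis}, volume~1. Cambridge University Press, 2008.

\bibitem{WRMD} J.~C. Willems, P.~Rapisarda, I.~Markovsky, and B.~L.~M. De Moor. A note on persistency of excitation. \emph{Systems \& Control Letters}, 54(4):325--329, 2005.

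\end{thebibliography}
\end{document}
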